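# Sequential Information Design: A Short Proof of the Regret Bound for Markov Persuasion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that can only advise its users must keep its advice worth following while it learns. Wu et al. modeled this problem as a Markov persuasion process (MPP). Their main theorem states that the algorithm OP4 is persuasive and has regret $\tilde O\big(d_\phi d_\psi^{3/2}H^2\sqrt T/(p_0D)\big)$ with high probability. We give a short, self-contained proof for the same algorithm, assumptions and parameters.

The proof views the robust planning step of OP4 and the exact planning step of the true model as two members of one Lipschitz family of operators, indexed by an interval of the real line. This Lipschitz estimate and one elementary least-squares inequality replace the original regret decomposition, the robustness-gap lemmas, and both imported confidence theorems.

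## 1 Introduction

A delivery platform sees demand that its couriers do not see, but the couriers decide where to go. The platform can only make suggestions. A courier follows a suggestion when doing so is in his own interest, and his move changes the situation that the platform faces next. If the platform is also learning the environment, it must explore using only suggestions that will be obeyed.

Wu et al. [1] formalized this setting and proposed OP4, which is optimistic about the sender's values and pessimistic about the receivers' priors. Their analysis splits the regret into four terms. Two of these are handled through seven statements about a "robustness gap" and about perturbations of the prior. The statistical work is imported from Jin et al. [2] and Wang et al. [3]. This paper shows that the whole argument, including the imported part, can be much shorter.

### 1.1 Our Results and Contributions

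We prove the main theorem of [1], with explicit constants, from Markov's inequality, the inequalities of Hoeffding and Azuma, and the volume bound for nets. There are three simplifications.

1. **One lemma about persuasion.** At a given context, the confidence ellipsoid matters only through an interval. The true prior corresponds to an interval of length zero. Lemma 3 shows that the planning step is Lipschitz in the interval. This bounds the cost of pessimism and of prior error together, and it also controls the class of regression targets.

2. **One lemma about regression.** Lemma 7 gives both the confidence region for the prior and the exploration bonus. It needs no self-normalized vector inequality.

3. **Two scalar recursions.** We bound the regret of an episode directly. We never follow the trajectory of the optimal policy, and one application of Azuma's inequality to the bonuses finishes the proof.

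The argument also supplies a step that [1] leaves out. That paper obtains optimism by appeal to Lemma B.4 of [2], which concerns values maximized over a fixed action set. OP4 maximizes over a set that depends on the data and on adversarial contexts, so a continuity estimate is needed. Lemma 3 is that estimate. We do not claim a better rate than the analysis in [1] gives.

### 1.2 Related Work

**Learning to persuade.** Zu, Iyer and Xu [4] showed that the cost of robust persuasiveness is linear in the uncertainty about the prior. The device of mixing a scheme with full revelation is taken from the pessimism lemma of [1]. It is an instance of the classical stability of inequality systems under Slater's condition [5]. Later work on MPPs [6, 7] studies finite models, with other algorithms that may violate persuasiveness. We know of no other proof of the theorem in [1].

**Reinforcement learning with linear features.** The optimistic recursion, and the idea of covering value functions through their parameters, follow [2]. Lemma 7 is a version of the least-squares argument of Russo and Van Roy [8]. Foster and Rakhlin [9] analyze least-squares value iteration in the same way. Lemma 6 is the usual potential lemma; see [10].

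**Estimated constraint sets.** Roknilamouki et al. [11] observed that the covering argument of [2] does not apply directly to the estimated safe sets of [12]. They repaired it by a continuity estimate, with a larger bonus and, for non-star-convex sets, an exploration phase. Our use of Lemma 3 for covering is close to theirs. Here the algorithm and its bonus stay unchanged.

## 2 Preliminaries

### 2.1 Basics of Persuasion

Let $\mathcal A$ be a finite action set and $u(\omega,a)\in[0,1]$ the receiver's utility. A *scheme* $\pi$ recommends $a$ with probability $\pi(a|\omega)$ when the outcome is $\omega$. Its *slacks* under a prior $\mu$ are the numbers
$$\int \pi(a|\omega)\,[u(\omega,a)-u(\omega,a')]\,\mu(d\omega),\qquad a\ne a'.$$
The scheme is *persuasive* for $\mu$ if all its slacks are nonnegative. Each slack is linear in $\pi$, and it changes by at most $\|\mu-\mu'\|_1$ when $\mu$ is replaced by $\mu'$.

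The *full-revelation* scheme $\pi^0$ recommends a maximizer of $u(\omega,\cdot)$. Its integrands are nonnegative, so it is persuasive for every prior. We write $\langle Q,\mu\otimes\pi\rangle$ for the mean of $Q$ when $\omega\sim\mu$ and $a\sim\pi(\cdot|\omega)$.

### 2.2 Basics of Concentration

Unmarked norms are Euclidean, and $\|w\|_G^2=w^\top Gw$. A variable $Z$ is $\sigma$-sub-Gaussian, with $\sigma>0$, if $\mathbb E e^{kZ}\le e^{k^2\sigma^2/2}$ for all real $k$. In that case $\mathbb P(|Z|>\sigma\sqrt{2\ell})\le2e^{-\ell}$. We use three textbook facts.

- *Hoeffding's lemma.* If $Z\in[0,B]$, then $Z-\mathbb EZ$ is $B/2$-sub-Gaussian.
- *Azuma–Hoeffding.* If $(\mathcal F_t)$ is a filtration and $Y_t\in[0,B]$ is $\mathcal F_{t+1}$-measurable, then $\sum_{t\le T}(\mathbb E[Y_t|\mathcal F_t]-Y_t)\le B\sqrt{T\ell/2}$ with probability at least $1-e^{-\ell}$.
- *Volume bound.* For $0<\epsilon\le R$, any subset of a ball of radius $R$ in an $n$-dimensional normed space contains an $\epsilon$-net of itself with at most $(3R/\epsilon)^n$ points.

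## 3 Markov Persuasion Processes

### 3.1 The Model with Contexts and Linear Features

An episode has $H$ steps. Its initial state and contexts $c_1,\dots,c_H$ are announced at the start, and may be chosen adversarially given the past. At step $h$, in state $s$, the sender observes the outcome
$$\omega=f(\phi(c_h)^\top\theta_h^*)+z_h.$$
The noise $z_h$ is $\sigma$-sub-Gaussian, has a known law, and is independent of the past. The sender recommends an action to a new receiver, whose utility $u_h(s,\omega,a)\in[0,1]$ is known and who obeys persuasive schemes. Writing $x=(s,\omega,a)$, the sender earns $v_h(x)\in[0,1]$ and the next state is drawn from $P_h(\cdot|x)$.

Let $\nu_{h,y}$ be the law of $f(y)+z_h$. The true prior at context $c$ is $\nu_{h,m^*}$, where $m^*=\phi(c)^\top\theta_h^*$. We call any such $m^*$ a *true index* of step $h$. The assumptions of [1] are the following.

**(A1) Linearity.** We have $v_h=\psi^\top\gamma_h$ and $P_h(\cdot|x)=\psi(x)^\top M_h(\cdot)$. The features $\psi\in\mathbb R^{d_\psi}$ and $\phi\in\mathbb R^{d_\phi}$ are known, with $\|\psi\|\le\Psi$ and $\|\phi\|\le\Phi$. The unknown parameters satisfy $\|\theta_h^*\|\le L_\theta$, $\|\gamma_h\|\le L_\gamma$ and $\|M_h\|\le L_M$. The last bound means $\|\int V\,dM_h\|\le L_M\|V\|_\infty$.

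**(A2) Smooth priors.** $\|\nu_{h,y}-\nu_{h,y'}\|_1\le L_\mu|f(y)-f(y')|$.

**(A3) Link.** The known function $f:\mathbb R\to\mathbb R$ is monotone. There are absolute constants $\kappa,K,M>0$ such that $\kappa\le|f'|\le K$ and $|f''|\le M$ at every point of $J=[-\Phi L_\theta,\Phi L_\theta]$.

**(A4) $(p_0,D)$-regularity.** Here $p_0,D\in(0,1]$. For every step, state, context and action $a$, the true prior gives probability at least $p_0$ to the outcomes at which the receiver prefers $a$ to every other action by at least $D$.

A confidence interval may extend beyond $J$. Since $f''$ exists at the endpoints of $J$, there is an $r_0\in(0,\infty]$ such that $|f'|\le2K$ within distance $r_0$ of $J$. For the identity and logistic links, $r_0=\infty$. Set
$$L=2KL_\mu,\qquad \Lambda=\frac{4L}{p_0D}+\frac1{r_0},$$
so that $L\le\Lambda/4$. By (A2),
$$\|\nu_{h,y}-\nu_{h,y'}\|_1\le L|y-y'|\quad\text{for all $y,y'$ within distance $r_0$ of $J$.}\tag{1}$$

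### 3.2 Optimal Signaling Policies

For $m\in\mathbb R$ and $r\ge0$, define the *planning operator*
$$(\mathbb G_h^{m,r}Q)(s)=\max_\pi\ \langle Q(s,\cdot,\cdot),\nu_{h,m}\otimes\pi\rangle.$$
The maximum is over schemes that are persuasive, for the utility $u_h(s,\cdot,\cdot)$, under every $\nu_{h,y}$ with $|y-m|\le r$. As in [1], we take measurability and attainment of such maxima for granted.

Fix the contexts of an episode, with true indices $m_h^*$. The optimal values, and the values of a persuasive policy $\pi$, lie in $[0,H]$. They satisfy
$$Q_h^*=v_h+P_hV_{h+1}^*,\qquad V_h^*=\mathbb G_h^{m_h^*,0}Q_h^*,$$
$$Q_h^\pi=v_h+P_hV_{h+1}^\pi,\qquad V_h^\pi=\langle Q_h^\pi,\nu_{h,m_h^*}\otimes\pi_h\rangle.$$
All value functions vanish at step $H+1$.

## 4 Reinforcement Learning in MPPs and the OP4 Algorithm

The sender uses a policy $\pi^t$ in episode $t\in[T]$. Her regret is
$$\operatorname{Reg}(T)=\sum_{t\le T}\big(V_1^*-V_1^{\pi^t}\big)(s_1^t),$$
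where the $t$-th term uses the contexts of episode $t$. We analyze the process in which every recommendation is obeyed. It agrees with the real process until a non-persuasive policy is used, so the two coincide on the event in Theorem 1.

Write $\phi_h^\tau=\phi(c_h^\tau)$ and $\psi_h^\tau=\psi(x_h^\tau)$.

**Algorithm (OP4 [1]).** In episode $t$, perform the following steps for $h=H,\dots,1$, and then run $\pi^t$.

1. Estimate the prior:
$$\theta_h^t\in\arg\min_{\|\theta\|\le L_\theta}\sum_{\tau<t}\big[\omega_h^\tau-f(\theta^\top\phi_h^\tau)\big]^2,\qquad \Sigma_h^t=\Phi^2I+\sum_{\tau<t}\phi_h^\tau(\phi_h^\tau)^\top.$$

2. Regress the next value:
$$q_h^t=\arg\min_q\sum_{\tau<t}\big[v_h(x_h^\tau)+V_{h+1}^t(s_{h+1}^\tau)-q^\top\psi_h^\tau\big]^2+\lambda\|q\|^2,\qquad \Gamma_h^t=\lambda I+\sum_{\tau<t}\psi_h^\tau(\psi_h^\tau)^\top.$$

3. Set $b_h^t=\rho\|\psi\|_{(\Gamma_h^t)^{-1}}$ and $Q_h^t=\min\{\psi^\top q_h^t+b_h^t,\,H\}$.

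4. At each state, consider the schemes that are persuasive at context $c_h^t$ for every $\theta$ with $\|\theta-\theta_h^t\|_{\Sigma_h^t}\le\beta$. Among them, let $\pi_h^t$ maximize the mean of $Q_h^t$ under the prior given by $\theta_h^t$. Let $V_h^t$ be the maximum.

The map $\theta\mapsto\theta^\top\phi_h^t$ sends the ellipsoid in step 4 onto the interval with center and radius
$$m_h^t=(\theta_h^t)^\top\phi_h^t\in J,\qquad r_h^t=\beta\|\phi_h^t\|_{(\Sigma_h^t)^{-1}}\le\beta.$$
Step 4 therefore says exactly that
$$V_h^t=\mathbb G_h^{m_h^t,r_h^t}Q_h^t.\tag{2}$$

## 5 No-Regret Learning in General MPPs

Let $\iota=\log(3HT)$, $\lambda=\max\{1,\Psi^2\}$ and $W=\sqrt\lambda\,(L_\gamma+HL_M)$.

**Theorem 1.** *Assume (A1)–(A4), and run OP4 with*
$$\beta\ge\kappa^{-1}\big(5K\Phi L_\theta+8\sigma\sqrt{d_\phi\iota}\big),\qquad \rho\ge2W+12d_\psi H\sqrt\iota.\tag{3}$$
*With probability at least $1-3/(HT)$, every $\pi^t$ is persuasive and*
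$$\operatorname{Reg}(T)\le3H\sqrt{2T\iota}\,\Big(\rho\sqrt{d_\psi}+H\Lambda\beta\sqrt{d_\phi}\Big).\tag{4}$$

The theorem of [1] follows by substitution. As there, $\tilde O$ hides logarithms and problem constants. These constants are the norm bounds in (A1), $\sigma$, $L_\mu$, and the constants $\kappa,K,M,r_0$ of the link.

**Corollary 2 (Main theorem of [1]).** *Fix any $C_1,C_2\ge13$, and set*
$$\beta=C_1\Big(1+\kappa^{-1}\sqrt{K+M+d_\phi\sigma^2\log(HT)}\Big),\qquad \rho=C_2d_\psi H\sqrt{\log(4d_\psi\Psi^2H^2T^3)}.$$
*Under (A1)–(A4), with probability at least $1-3/(HT)$, OP4 has regret $\tilde O\big(d_\phi d_\psi^{3/2}H^2\sqrt T/(p_0D)\big)$.*

*Proof.* Choose a problem constant $T_0\ge\max\{3,1/\Psi\}$ with
$$\sqrt{\log T_0}\ge\max\{5K\Phi L_\theta/\sigma,\ 2\sqrt\lambda(L_\gamma+L_M)\}.$$
For $T\ge T_0$ we have $\iota\le2\log(HT)$ and $\iota\le\log(4d_\psi\Psi^2H^2T^3)$, so (3) holds. The bound (4) is then $\tilde O\big(H^2\sqrt T\,[d_\psi^{3/2}+d_\phi/(p_0D)]\big)$, which implies the claim. For $T<T_0$, the regret is at most $HT\le H\sqrt{T_0T}$. ∎

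The threshold $T_0$ only absorbs the arbitrary scaling allowed in (A1). Under the normalization of [2, 3], where $\Phi=\Psi=L_\theta=1$ and $L_\gamma,L_M\le\sqrt{d_\psi}$, it is not needed. The absolute constants $C_1=12K/\kappa$ and $C_2=16$ then give (3) whenever $HT\ge3$, and for $HT<3$ the statement is vacuous.

## 6 Proof and Technical Highlights

### 6.1 Proof of Theorem 1

Regularity is assumed only for true priors, so we work near them. Call a pair $(m,r)$ with $m\in J$ *narrow* at step $h$ if
$$|m-m^*|\le r\le1/\Lambda$$
for some true index $m^*$ of step $h$. In particular, $(m^*,0)$ is narrow. Call episode $t$ *narrow* if $(m_h^t,r_h^t)$ is narrow at step $h$ for every $h$.

We use four lemmas. The first is proved in Section 6.2 and the others in Appendix A.

**Lemma 3 (Stability).** *If $(m,r)$ and $(m',r')$ are narrow at step $h$, and $Q,Q'$ take values in $[0,H]$, then at every state*
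$$\mathbb G_h^{m,r}Q-\mathbb G_h^{m',r'}Q'\le\sup(Q-Q')+H\Lambda\big(|m-m'|+|r-r'|\big).$$

**Lemma 4 (Prior confidence).** *Under (3), with probability at least $1-1/(HT)$, we have $\|\theta_h^t-\theta_h^*\|_{\Sigma_h^t}\le\beta$ for all $t$ and $h$.*

**Lemma 5 (Bellman error).** *Suppose that (3) holds, $\rho\le\sqrt T$ and $H\Lambda\beta\le\sqrt T$. With probability at least $1-1/(HT)$, at every step $h$ of every narrow episode $t$,*
$$0\le\min\{v_h+P_hV_{h+1}^t,\,H\}\le Q_h^t\le v_h+P_hV_{h+1}^t+2b_h^t.\tag{5}$$

**Lemma 6 (Potential).** *If $w_1,\dots,w_T\in\mathbb R^d$ have norm at most $1$ and $G_t=I+\sum_{\tau<t}w_\tau w_\tau^\top$, then $\sum_t\|w_t\|_{G_t^{-1}}\le\sqrt{2dT\iota}$.*

*Proof of Theorem 1.* On the event of Lemma 4, every policy is persuasive. Moreover, the true indices $m_h^*$ of episode $t$ satisfy $|m_h^t-m_h^*|\le r_h^t$.

If $\rho>\sqrt T$ or $H\Lambda\beta>\sqrt T$, the right side of (4) exceeds $HT$ and we are done. Otherwise, we also work on the event of Lemma 5.

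Let $\mathcal F_t$ be the history at the start of episode $t$, including its initial state and contexts. Put $Y_t=\sum_hb_h^t(x_h^t)\in[0,H\rho]$. We claim that
$$\big(V_1^*-V_1^{\pi^t}\big)(s_1^t)\le3H\Lambda\sum_hr_h^t+2\,\mathbb E[Y_t|\mathcal F_t].\tag{6}$$
If episode $t$ is not narrow, then $\Lambda r_h^t>1$ for some $h$, and (6) holds because its left side is at most $H$. Suppose now that the episode is narrow.

*The estimate is nearly optimistic.* Let $\alpha_h=\max\{0,\sup(V_h^*-V_h^t)\}$. The lower bound in (5), together with $Q_h^*\le H$, gives $Q_h^*-Q_h^t\le\alpha_{h+1}$. Lemma 3 for the pairs $(m_h^*,0)$ and $(m_h^t,r_h^t)$ then gives $\alpha_h\le\alpha_{h+1}+2H\Lambda r_h^t$. Hence
$$V_1^*-V_1^t\le2H\Lambda\sum_hr_h^t.$$

*The policy nearly earns the estimate.* By (1), replacing the estimated prior by the true one changes the mean of $Q_h^t$ under $\pi_h^t$ by at most $HLr_h^t$. The upper bound in (5) therefore gives
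$$V_h^t-V_h^{\pi^t}\le HLr_h^t+\big\langle 2b_h^t+P_h(V_{h+1}^t-V_{h+1}^{\pi^t}),\ \nu_{h,m_h^*}\otimes\pi_h^t\big\rangle.$$
Iterating over $h$, we obtain
$$\big(V_1^t-V_1^{\pi^t}\big)(s_1^t)\le HL\sum_hr_h^t+2\,\mathbb E[Y_t|\mathcal F_t].$$
Since $L\le\Lambda$, adding the two bounds proves (6).

*Summation.* Lemma 6, applied to the vectors $\phi_h^t/\Phi$ and $\psi_h^t/\sqrt\lambda$, gives
$$\sum_{t,h}r_h^t\le H\beta\sqrt{2d_\phi T\iota},\qquad\sum_tY_t\le H\rho\sqrt{2d_\psi T\iota}.$$
By Azuma–Hoeffding, with probability at least $1-1/(HT)$,
$$2\sum_t\mathbb E[Y_t|\mathcal F_t]\le2\sum_tY_t+H\rho\sqrt{2T\iota}.$$
Summing (6) over $t$ proves (4). The three events fail with total probability at most $3/(HT)$. ∎

### 6.2 Stability of Robust Persuasion

*Proof of Lemma 3.* Fix a state and drop the index $h$. Put $\delta=|m-m'|+|r-r'|$, and let $\pi$ attain $\mathbb G^{m,r}Q$. Consider any $y$ with $|y-m'|\le r'$.

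- The point $y$ is within $\delta$ of $[m-r,m+r]$. By (1), every slack of $\pi$ under $\nu_y$ is at least $-L\delta$.
- The point $y$ is within $2/\Lambda$ of a true index. At that index, (A4) makes every slack of $\pi^0$ at least $p_0D$. By (1), every slack of $\pi^0$ under $\nu_y$ is at least $p_0D-2L/\Lambda\ge2L/\Lambda$.

Set $\epsilon=\Lambda\delta/2$. By linearity, the scheme $\pi'=(\pi+\epsilon\pi^0)/(1+\epsilon)$ is persuasive for every such $\nu_y$. Therefore
$$\begin{aligned}\mathbb G^{m',r'}Q'&\ge\langle Q',\nu_{m'}\otimes\pi'\rangle\ge\langle Q',\nu_{m'}\otimes\pi\rangle-H\epsilon\\&\ge\langle Q,\nu_m\otimes\pi\rangle-\sup(Q-Q')-HL\delta-H\epsilon,\end{aligned}$$
where the last step uses (1) again. Since $L\delta+\epsilon\le\Lambda\delta$, the lemma follows. ∎

## 7 Conclusion

The regret bound for OP4 needs one fact about persuasion: near a true prior, the planning step is Lipschitz in its confidence interval. Comparing an interval with the true index bounds the price of pessimism. Comparing two intervals with each other justifies the regression. Episodes with wide intervals need no analysis, because their entire regret is covered by the width term already present in the bound.

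## References

[1] J. Wu, Z. Zhang, Z. Feng, Z. Wang, Z. Yang, M. I. Jordan and H. Xu. Sequential information design: Markov persuasion process and its efficient reinforcement learning. *EC*, 2022. arXiv:2202.10678.

[2] C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020. arXiv:1907.05388.

[3] Y. Wang, R. Wang, S. S. Du and A. Krishnamurthy. Optimism in reinforcement learning with generalized linear function approximation. arXiv:1912.04136.

[4] Y. Zu, K. Iyer and H. Xu. Learning to persuade on the fly: Robustness against ignorance. *EC*, 2021. arXiv:2102.10156.

[5] S. M. Robinson. Stability theory for systems of inequalities. Part I: Linear systems. *SIAM Journal on Numerical Analysis* 12, 1975.

[6] F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi and N. Gatti. Markov persuasion processes: Learning to persuade from scratch. *NeurIPS*, 2025. arXiv:2402.03077.

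[7] A. P. Turna, A. E. Yorulmaz and T. Başar. Meta-learning for repeated Bayesian persuasion. arXiv:2603.20408.

[8] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[9] D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

[10] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[11] A. Roknilamouki, A. Ghosh, M. Shi, F. Nourzad, E. Ekici and N. B. Shroff. Provably efficient RL for linear MDPs under instantaneous safety constraints in non-convex feature spaces. *ICML*, 2025. arXiv:2502.18655.

[12] S. Amani, C. Thrampoulidis and L. F. Yang. Safe reinforcement learning with linear function approximation. *ICML*, 2021. arXiv:2106.06239.

## Appendix A: Omitted Proofs

### A.1 A Least-Squares Inequality

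In both applications below, $e$ is the vector of noises and $g$ is the vector of prediction errors. Thus $\|e-g\|^2-\|e\|^2$ is the excess empirical loss.

**Lemma 7 (Least squares).** *Let $\Xi$ be a nonrandom subset of a ball of radius $R$ in an $n$-dimensional normed space, and let $(\mathcal G_\tau)$ be a filtration. Suppose that for $\tau\in[T]$ and $\xi\in\Xi$:*

- *$g_\tau(\xi)$ is $\mathcal G_{\tau-1}$-measurable;*
- *$e_\tau(\xi)$ is $\mathcal G_\tau$-measurable and is $\bar\sigma$-sub-Gaussian given $\mathcal G_{\tau-1}$;*
- *both are $1$-Lipschitz in $\xi$.*

*Fix $0<\eta\le R$, and put $\ell=n\log(3RT/\eta)+2\iota$. With probability at least $1-1/(H^2T)$, for all $t\in[T]$ and $\xi\in\Xi$, the vectors $e=(e_\tau(\xi))_{\tau<t}$ and $g=(g_\tau(\xi))_{\tau<t}$ satisfy*
$$\|g\|^2\le2\big(\|e-g\|^2-\|e\|^2\big)+20(\eta^2+\bar\sigma^2\ell).$$

*Proof.* Take an $(\eta/T)$-net of $\Xi$ with $N\le(3RT/\eta)^n$ points. Let $e',g'$ be the vectors at a net point. Successive conditioning gives
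$$\mathbb E\exp\Big(\frac{8\langle e',g'\rangle-\|g'\|^2}{32\bar\sigma^2}\Big)\le1.$$
Apply Markov's inequality, the sub-Gaussian tail bound and a union bound. Outside an event of probability $3TNe^{-\ell}\le1/(H^2T)$, we have for all net points and all $t$
$$8\langle e',g'\rangle\le\|g'\|^2+32\bar\sigma^2\ell,\qquad\|e'\|_\infty\le\bar\sigma\sqrt{2\ell}.$$

Given $\xi$, take its nearest net point, so that $\|e-e'\|_1\le\eta$ and $\|g-g'\|_1\le\eta$. Then
$$\begin{aligned}8\langle e,g\rangle&=8\langle e',g'\rangle+8\langle e',g-g'\rangle+8\langle e-e',g\rangle\\&\le(\|g\|+\eta)^2+32\bar\sigma^2\ell+8\eta\bar\sigma\sqrt{2\ell}+8\eta\|g\|\\&\le2\|g\|^2+30\eta^2+40\bar\sigma^2\ell.\end{aligned}$$
The last line uses $10\eta\|g\|\le\|g\|^2+25\eta^2$ and $8\eta\bar\sigma\sqrt{2\ell}\le4\eta^2+8\bar\sigma^2\ell$. Divide by two and use $\|e-g\|^2-\|e\|^2=\|g\|^2-2\langle e,g\rangle$. ∎

### A.2 Proof of Lemma 4

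Fix $h$, and let $\mathcal G_{\tau-1}$ be the history just before $\omega_h^\tau$ is drawn. Apply Lemma 7 to $\Xi=\{\theta:\|\theta\|\le L_\theta\}$ with the norm $K\Phi\|\cdot\|$, taking
$$e_\tau=z_h^\tau,\qquad g_\tau(\theta)=f(\theta^\top\phi_h^\tau)-f((\theta_h^*)^\top\phi_h^\tau),\qquad\eta=R=K\Phi L_\theta.$$
Here $\bar\sigma=\sigma$ and $\ell\le3d_\phi\iota$. At the minimizer $\theta_h^t$ the excess loss is nonpositive, so $\|g\|^2\le20R^2+60\sigma^2d_\phi\iota$. Since $|f'|\ge\kappa$ on $J$, the mean value theorem gives
$$\|\theta_h^t-\theta_h^*\|_{\Sigma_h^t}^2\le4\Phi^2L_\theta^2+\kappa^{-2}\|g\|^2\le\kappa^{-2}\big(24R^2+60\sigma^2d_\phi\iota\big)\le\beta^2.$$
A union bound over $h$ completes the proof. ∎

### A.3 Proof of Lemma 5

Write $d=d_\psi$. Divide $\psi$ by $\sqrt\lambda$, and multiply $\gamma_h$, $M_h$ and $q_h^t$ by $\sqrt\lambda$. This changes neither $b_h^t$ nor $Q_h^t$, and it lets us assume that $\lambda=1$ and $\|\psi\|\le1$. For any $V$ with values in $[0,H]$, (A1) now gives
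$$v_h+P_hV=\psi^\top w_V,\qquad w_V=\gamma_h+\int V\,dM_h,\qquad\|w_V\|\le W.$$

**A fixed family of targets.** Fix $h<H$. For $\xi=(\zeta,p,U,m,r)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^{d\times d}\times\mathbb R\times\mathbb R$, define the norm
$$|\xi|=2\big(\|\zeta\|+\|p\|+\|U\|_{\rm op}+H\Lambda|m|+H\Lambda|r|\big).$$
Let $\Xi$ consist of the points with $|\xi|\le R:=16H\sqrt T$ whose pair $(m,r)$ is narrow at step $h+1$. This set is nonrandom, and the dimension is $n=d^2+2d+2\le5d^2$. Writing $[\cdot]_0^H$ for clipping to $[0,H]$, put
$$V_\xi=\mathbb G_{h+1}^{m,r}\big[\psi^\top p+\|U\psi\|\big]_0^H,$$
$$e_\tau(\xi)=V_\xi(s_{h+1}^\tau)-P_hV_\xi(x_h^\tau),\qquad g_\tau(\xi)=\zeta^\top\psi_h^\tau.$$
Lemma 3, used in both directions, gives $\|V_\xi-V_{\xi'}\|_\infty\le|\xi-\xi'|/2$. So $e_\tau$ is $1$-Lipschitz, as is $g_\tau$.

Let $\mathcal G_{\tau-1}$ be the history just before $s_{h+1}^\tau$ is drawn. By Hoeffding's lemma, Lemma 7 applies with $\bar\sigma=H/2$. Take $\eta=H$, so that $\ell\le5d^2\log(48T^{3/2})+2\iota\le22d^2\iota$. With probability at least $1-1/(HT)$, for all $h<H$, all $t$ and all $\xi\in\Xi$,
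$$\|g\|^2\le2\big(\|e-g\|^2-\|e\|^2\big)+130d^2H^2\iota.\tag{7}$$

**The algorithm's targets belong to the family.** Work on this event and fix a narrow episode $t$. We prove (5), together with $\|q_h^t\|\le2H\sqrt T$, by downward induction on $h$.

The function $V=V_{h+1}^t$ takes values in $[0,H]$, by induction or because $h=H$. The regression targets therefore lie in $[0,2H]$. Comparing the ridge objective at $q=q_h^t$ with its value at $0$ gives $\|q\|\le2H\sqrt T$.

Put $w=w_V$, and consider the vectors with entries
$$e_\tau=V(s_{h+1}^\tau)-P_hV(x_h^\tau),\qquad g_\tau=(q-w)^\top\psi_h^\tau\qquad(\tau<t).$$
We check that they satisfy (7). For $h=H$ this is immediate, since $e=0$. For $h<H$, equation (2) and the bound $Q_{h+1}^t\ge0$ show that they are the vectors associated with
$$\xi=\big(q-w,\ q_{h+1}^t,\ \rho(\Gamma_{h+1}^t)^{-1/2},\ m_{h+1}^t,\ r_{h+1}^t\big).$$
Its last two coordinates form a narrow pair. By (3), we have $W\le\rho$ and $|m_{h+1}^t|\le\Phi L_\theta\le\beta$. Hence
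$$|\xi|\le2\big(4H\sqrt T+2\rho+2H\Lambda\beta\big)\le16H\sqrt T,$$
so $\xi\in\Xi$ and (7) holds.

**The confidence bound.** Comparing the ridge objective at $q$ and at $w$ gives $\|e-g\|^2-\|e\|^2\le\|w\|^2-\|q\|^2$. With (7), this yields
$$\|q-w\|_{\Gamma_h^t}^2=\|g\|^2+\|q-w\|^2\le\|g\|^2+2\|q\|^2+2\|w\|^2\le4W^2+130d^2H^2\iota\le\rho^2.$$
By Cauchy–Schwarz, $|\psi^\top q-(v_h+P_hV)|\le b_h^t$ everywhere. The definition of $Q_h^t$ now gives (5), which completes the induction. ∎

### A.4 Proof of Lemma 6

Let $k_t=\|w_t\|_{G_t^{-1}}^2\in[0,1]$. Then $k_t\le2\log(1+k_t)$ and $\det G_{t+1}=(1+k_t)\det G_t$. Therefore
$$\sum_tk_t\le2\log\det G_{T+1}\le2d\log(1+T)\le2d\iota.$$
By Cauchy–Schwarz, $\sum_t\sqrt{k_t}\le\sqrt{2dT\iota}$. ∎
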